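# The Approximability of Gathering Many Items of Information by Repeated Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

*A user needs answers to m questions and may query n sources, each with a known time delay and dollar cost. Etzioni, Hanks, Jiang, Karp, Madani and Waarts approximated the minimum expected cost, in time plus money, within a constant factor when each source is equally reliable on all questions. We let the reliability depend on the question. We assume that a source may be queried repeatedly, that all outcomes are independent, and that no success probability exceeds p ≤ 1/2. Unless NP ⊆ BPP, the best ratio achievable in randomized polynomial time against the optimal adaptive schedule is then*

$$\Theta\left(\frac{p\log\log n}{\log(2+p\log\log n)}+\log\log\log n\right).$$

*The upper bound holds for any number of questions. The threshold is Θ(log log n / log log log n) for constant p, and Θ(log log log n) for p ≤ 1/log log n. The Ω(log log n / log log log n) lower bound also holds when each source can be queried only once.*

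## 1. Introduction

An agent that buys information must weigh speed against expense. Querying many sources at once saves time, while waiting for one reply before paying for the next saves money. Etzioni et al. [5] formalized this tradeoff as the *information access problem*. They found that a constant approximation ratio is possible even when many items of information are sought.

That result assumes that a source has the same chance of supplying every item. Real sources specialize, and specialized sources that never fail can encode Set Cover, which forces a ratio logarithmic in the number of items [6]. The sources in [5], however, are unreliable. This leaves a basic question: with unreliable but specialized sources, must the ratio grow with the number of items, and what is the best ratio?

We study the following model. There are $n\ge16$ sources and $m$ questions. A query to source $i$ costs $d_i>0$ dollars, returns after time $t_i\ge0$, and answers question $j$ with probability $p_{ij}\le p\le 1/2$. These events are independent across questions and across queries. Every question has a source with $p_{ij}>0$.

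A *schedule* issues queries on the basis of the replies received so far, and may have any number of queries outstanding. It ends when all questions are answered. Its *overall cost* is its ending time plus the dollars spent, and OPT is the infimum of the expected overall cost.

A source may be queried any number of times, also concurrently. This is the model with multiplicity of [7], and it suits a pool of crowd workers or a randomized solver. In the *single-use* model of [5], each source can be queried once, and a schedule also ends when it runs out of sources.

### 1.1 Our Results

Logarithms are to base 2 unless written $\ln$. Put

$$\lambda=\log\log n,\qquad \rho(n,p)=\frac{p\lambda}{\log(2+p\lambda)}+\log\lambda .$$

We give a randomized polynomial-time algorithm with ratio $O(\rho(n,p))$, for arbitrary delays and dollar costs (Theorem 2.6). We also show that approximating OPT within a small constant times $\rho(n,p)$ is NP-hard, for every efficiently computable $p=p(n)\le1/2$ (Theorem 3.8). Figure 1 shows the resulting thresholds. We know of no earlier natural problem whose threshold is triply logarithmic.

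| Bound $p$ on the success probabilities | Best achievable ratio |
|---|---|
| a constant at most $1/2$ | $\Theta(\log\log n/\log\log\log n)$ |
| $(\log\log n)^{-a}$, for fixed $0<a<1$ | $\Theta((\log\log n)^{1-a}/\log\log\log n)$ |
| at most $1/\log\log n$ | $\Theta(\log\log\log n)$ |

Figure 1: Approximation thresholds with repeated queries, assuming NP ⊄ BPP.

The two terms of $\rho$ have different causes. The first comes from the indivisibility of queries, and the algorithm attains it by a greedy procedure with randomly perturbed prices. The second comes from the difficulty of choosing the *order* of queries, and it persists however small the probabilities are.

For the single-use model we prove $\Omega(\lambda/\log\lambda)$ hardness (Corollary 3.9). Thus the constant ratio of [5] does not extend to question-dependent probabilities unless NP ⊆ BPP. Our algorithm needs repeated queries, and we do not determine the single-use threshold.

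### 1.2 Related Work

Without delays, our problem is a case of stochastic set cover. Goemans and Vondrák [7] showed that with multiplicity the best ratio for that problem is $\Theta(\log m)$. Without multiplicity, the greedy algorithm has a logarithmic ratio [9], and limited adaptivity is studied in [1]. These results allow correlated and reliable answers, which we do not.

The closest work in technique is that of Crutchfield et al. [3], who obtain a doubly logarithmic ratio for running jobs on unreliable machines. A machine there works on one job at a time, whereas one query here serves many questions. We take from [3] the use of hidden thresholds and of doubling coverage targets.

Our opening and closing batches resemble the universal set covers of Grandoni et al. [8]. The price updates are in the multiplicative-weights tradition [15], and Lemma 2.3 is proved in the manner of the Ledoux–Talagrand contraction principle [11]. Our first reduction builds on Lund and Yannakakis [12]. The second combines ideas from Feige's partition systems [6] and from the shortest common supersequence problem [10]. An earlier slowly growing threshold is $\Theta(\log^*n)$ for asymmetric $k$-center [2].

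## 2. The Approximation Algorithm

### 2.1 Batches and Thresholds

Fix a number $B>0$ and call source $i$ *usable* if $t_i\le B$. Only usable sources appear in the following definitions, and we suppose that each question can be answered by one of them.

A *batch* is a vector $x$ of nonnegative integers. It issues $x_i$ simultaneous queries to source $i$, and so takes time at most $B$. For any real $x\ge0$, define the *dollar cost* $D(x)=\sum_i d_ix_i$ and the *coverage* $a_j(x)=\sum_i p_{ij}x_i$. A batch leaves $j$ unanswered with probability at most $e^{-a_j(x)}$.

Let $c_j=\min_i d_i/p_{ij}$ and $c(U)=\sum_{j\in U}c_j$. For $z\ge 0$, define

$$LP(z)=\min\{D(x): x\ge0,\ a_j(x)\ge z_j\ \forall j\}=\max_{y\in Y}\ z\cdot y,$$

where $Y=\{y\ge0:\sum_jp_{ij}y_j\le d_i\ \forall i\}$. Every $y\in Y$ has $y_j\le c_j$. The function $LP$ is monotone, convex and homogeneous. For a set $U$ of questions, $LP(U)$ denotes its value at the indicator vector of $U$.

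Let $\theta_1,\dots,\theta_m$ be independent exponential variables of mean 1, called *thresholds*. Put $\ell_{ij}=-\ln(1-p_{ij})$, so that $p_{ij}\le \ell_{ij}\le2p_{ij}$. By memorylessness, the outcomes of any adaptive sequence of queries can be generated as follows. Question $j$ is first answered when the sum of $\ell_{ij}$ over the queries so far reaches $\theta_j$. Later answers to $j$ are drawn independently.

Our benchmark is $Z=\mathbf E\,LP(\theta)$.

**Lemma 2.1** *If $B\ge3\,\mathrm{OPT}$, then every question can be answered by a usable source, and $Z\le4B$.*

**Proof.** Take a schedule of expected overall cost at most $B/2$, and cut it off when its overall cost is about to exceed $B$. It finishes with probability at least $1/2$. Repeat such runs independently until one finishes.

The queries that return, listed in order of return, form an adaptive sequence of queries to usable sources. They answer every question, and their expected dollar cost is at most $2B$. Generate their outcomes from thresholds, and let $x_i$ count the queries to $i$. Then $a_j(2x)\ge\sum_i\ell_{ij}x_i\ge\theta_j$ for all $j$, so $LP(\theta)\le2D(x)$. ■

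For every $h>0$, monotonicity and homogeneity give

$$\mathbf E\,LP(\{j:\theta_j>h\})\le Z/h. \tag{1}$$

Also $LP(\{1,\dots,m\})\le Z$ by Jensen's inequality. Hence, if $R_\kappa$ contains each question independently with probability $\kappa$,

$$\mathbf E\,LP(R_\kappa)\le Z/\max\{1,\ln(1/\kappa)\}. \tag{2}$$

### 2.2 The Auction Schedule

Let $\Gamma=\lceil1+\ln n\rceil$ and $Q=\lceil\log\Gamma\rceil=\Theta(\lambda)$. We may assume $p\ge1/Q$, since raising $p$ to $1/Q$ changes $\rho$ by at most a constant factor.

The schedule runs in *phases*. The first phase has $B=\min_i d_i$, and $B$ doubles from one phase to the next. Each phase treats all questions as initially unanswered. It is skipped if some question has no usable source. It is abandoned if its next batch would take its spending above $C\rho B$, where $C$ is a large constant. A phase has three parts.

**The Opening Batch.** Find a real $x\ge0$ that minimizes, within a factor of 2, the convex function

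$$\Phi(x)=D(x)+\frac1\Gamma\sum_jc_je^{-a_j(x)}.$$

Round each $x_i$ independently to an adjacent integer, preserving its mean, and issue the resulting batch.

**The Middle Batches.** Let $h_t=2^t\lceil\sqrt{pQ}\,\rceil$, and let $T$ be the least index with $h_T\ge2Q+6$. For $t=0,\dots,T$, issue the batch Auction$(U_t,h_t)$ of Figure 2, where $U_t$ is the set of questions then unanswered.

> 1. Set $x:=0$ and $r:=\lceil h/p\rceil$. For each $j\in U$, draw $\sigma_j$ independently and uniformly from $\{1,\dots,Q\}$.
> 2. Perform step 3 for each *round* $k=0,1,\dots,2Q+r$. During round $k$, the *price* of $j$ is the following function of the current $x$:
> $$y_j=\begin{cases}(c_j/\Gamma)\,2^{\,k-\sigma_j-\lfloor a_j(x)/p\rfloor}&\text{if } j\in U \text{ and } a_j(x)<h,\\ 0&\text{otherwise.}\end{cases}$$
> 3. While some usable source has $\sum_jp_{ij}y_j>d_i$, increase its $x_i$ by 1.
> 4. After the last round, output $x$.

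Figure 2: The procedure Auction$(U,h)$. It computes a batch and makes no queries itself.

**The Closing Batch.** Assign each remaining question $j$ to a source attaining $c_j$. Let $C_i$ be the sum of $c_j$ over the questions assigned to $i$. Issue the batch with $x_i=\lfloor(B/n+\Gamma C_i)/d_i\rfloor$.

### 2.3 Analysis of the Auction Schedule

There are three steps. We first show that the opening batch removes all dependence on $m$. We then bound the cost of an auction, and finally add up the cost of a phase.

#### 2.3.1 The Opening Batch Leaves Only Cheap Questions

**Lemma 2.2** $\min\Phi\le3Z$.

**Proof.** Let $x$ be a minimizer, and put $a_j=a_j(x)$ and $y_j=c_je^{-a_j}/\Gamma$. The optimality conditions say that $y\in Y$, and that the constraint of source $i$ is tight whenever $x_i>0$. Hence $D(x)=\sum_ja_jy_j$, and

$$\Phi(x)=\sum_j(1+a_j)y_j .$$

Define $\hat y_j=(c_j/\Gamma)\mathbf 1[\theta_j>a_j]$. Then $\mathbf E\hat y_j=y_j$ and $\mathbf E[\theta_j\hat y_j]=(1+a_j)y_j$. Let $\omega=\max_i\sum_jp_{ij}\hat y_j/d_i$.

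For each $i$, the quantity $\Gamma\sum_jp_{ij}\hat y_j/d_i$ is a sum of independent terms in $[0,1]$, and its mean is at most $\Gamma$. Its exponential therefore has mean at most $e^{2\Gamma}$. By Jensen's inequality, $\Gamma\,\mathbf E\omega\le\ln n+2\Gamma$, and so $\mathbf E\omega+1/\Gamma\le3$.

Define $\omega_j$ like $\omega$, but with question $j$ omitted. It is independent of $\theta_j$, and $\omega_j\le\omega\le\omega_j+1/\Gamma$. Either $\hat y=0$ or $\hat y/\omega\in Y$. Consequently

$$Z\ \ge\ \sum_j\mathbf E\frac{\theta_j\hat y_j}{\omega_j+1/\Gamma}\ \ge\ \sum_j\frac{(1+a_j)y_j}{\mathbf E\omega_j+1/\Gamma}\ \ge\ \frac{\Phi(x)}3 ,$$

where the middle step uses independence and Jensen's inequality. ■

If $x_i$ has fractional part $f$, then after rounding source $i$ misses $j$ with probability $(1-p_{ij})^{\lfloor x_i\rfloor}(1-fp_{ij})\le e^{-p_{ij}x_i}$. Thus the opening batch has expected dollar cost at most $6Z$, and

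$$\mathbf E\,c(U_0)\le6\Gamma Z. \tag{3}$$

#### 2.3.2 Comparing Perturbed Prices with Random Samples

The prices in an auction depend on all the perturbations $\sigma_j$ in a complicated way. Within one round, however, each price is confined to a small random set. The next lemma shows that this confinement is as good as discarding most questions at random.

**Lemma 2.3** *Let $Y$ be a nonempty bounded set of nonnegative vectors, and let $0<\kappa\le1$. Let the $J_j$ be independent random finite subsets of $[0,\infty)$, each containing 0, such that*

$$\mathbf E\max(J_j\cap[0,s])\le\kappa s\quad\text{for all } s\ge0.$$

*Let the $\delta_j$ be independent Bernoulli variables of mean $\kappa$. Then*

$$\mathbf E\sup_{y\in Y}\sum_jy_j\mathbf 1[y_j\in J_j]\ \le\ 2\,\mathbf E\sup_{y\in Y}\sum_j\delta_jy_j .$$

**Proof.** We replace $y_j\mathbf 1[y_j\in J_j]$ by $2\delta_jy_j$, one index at a time. Condition on the randomness in all terms but the $j$th, and let $G(y)$ be the sum of those terms. Put

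$$g=\sup_{y\in Y}G(y),\qquad s=\sup\{y_j: y\in Y,\ G(y)+y_j>g\},$$

with $s=0$ if the set is empty.

Before the replacement, any $y$ of value greater than $g$ has $y_j\in J_j\cap[0,s]$. The expected supremum is therefore at most $g+\kappa s$.

After the replacement, the supremum equals $g$ if $\delta_j=0$. If $\delta_j=1$ it is at least $g+s$, because $G(y)+y_j>g$ implies $G(y)+2y_j>g+y_j$. Its expectation is therefore at least $g+\kappa s$. ■

**Lemma 2.4** *For $h\ge1$, Auction$(U,h)$ outputs a batch with $a_j(x)\ge h$ for all $j\in U$. With $\kappa=\min\{1,2r/Q\}$,*

$$\mathbf E\,D(x)\le 2c(U)/\Gamma+32(pQ+h)\,\mathbf E\,LP(U\cap R_\kappa).$$

**Proof.** Define $\psi_j$ like the price $y_j$, but without the floor in the exponent. Then $y_j/2\le\psi_j\le y_j$. Since $1-2^{-u}\ge u/2$ on $[0,1]$, an increment of $x_i$ lowers $\sum_j\psi_j$ by at least

$$\sum_j\frac{p_{ij}y_j}{4p}>\frac{d_i}{4p}.$$

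So each round terminates, and it adds to $D(x)$ at most $4p$ times the sum of the prices at its start.

At the end of each round, $y\in Y$. If $j\in U$ had $a_j(x)<h$ after the last round, its price would be at least $2^{Q+1}c_j/\Gamma>c_j$, which is impossible. This proves the first claim.

In round $k$, the price of $j\in U$ lies in

$$J_j=\{0\}\cup\{(c_j/\Gamma)2^{k-\sigma_j-b}: b=0,\dots,r-1\}.$$

These sets are independent. Each number $(c_j/\Gamma)2^z$ with $z\in\mathbb Z$ belongs to $J_j$ with probability at most $r/Q$, and those not exceeding $s$ sum to at most $2s$. Thus Lemma 2.3 applies to the coordinates in $U$. It shows that the expected sum of the prices at the end of the round is at most $2\,\mathbf E\,LP(U\cap R_\kappa)$.

Prices double between rounds, and initially they sum to at most $c(U)/\Gamma$. Hence

$$\mathbf E\,D(x)\le4p\,c(U)/\Gamma+16p(2Q+r)\,\mathbf E\,LP(U\cap R_\kappa).$$

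The lemma follows from $p\le1/2$ and $pr\le2h$. ■

#### 2.3.3 The Cost of a Phase

**Lemma 2.5** *A phase with $B\ge3\,\mathrm{OPT}$ answers every question with probability at least $3/4$.*

**Proof.** First ignore the spending limit. By (3), the term $2c(U_t)/\Gamma$ of Lemma 2.4 has mean at most $12Z$ for every $t$.

For $t=0$ we have $h_0\le2\sqrt{pQ}$ and $r\le 2h_0/p$, so $\kappa\le8/\sqrt{pQ}$. By Lemma 2.4 and (2), this batch has expected dollar cost

$$O\left(1+\frac{pQ}{\log(2+pQ)}\right)Z.$$

Generate the outcomes of the middle batches from thresholds $\theta$ independent of $U_0$. For $t\ge1$, every $j\in U_t$ has survived coverage $h_{t-1}$, so $\theta_j>h_{t-1}$. By (1), $\mathbf E\,LP(U_t)\le2Z/h_t$. Batch $t$ therefore has expected dollar cost $O(1+pQ/h_t)Z$. Since $T=O(\log Q)$, these costs sum to $O(\log Q+\sqrt{pQ})Z$. All the middle batches together thus cost $O(\rho Z)$.

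Let $U$ be the set of questions left for the closing batch. Since $U\subseteq U_0\cap\{j:\theta_j>h_T\}$,

$$\mathbf E\,c(U)\le6\Gamma Ze^{-2Q-6}\le Z/(60\Gamma).$$

The closing batch costs at most $B+\Gamma c(U)$. If $j$ is assigned to $i$, then $C_i\ge c_j\ge d_i$, and

$$a_j(x)\ge \frac{d_ix_i}{c_j}\ge\frac{B}{nc_j}+\Gamma-1 .$$

So $j$ stays unanswered with probability at most $n^{-1}e^{-B/(nc_j)}\le c_j/B$. Since $Z\le4B$, the phase fails with probability at most $\mathbf E\,c(U)/B<1/8$.

The expected spending of the whole phase is $O(\rho B)$. For large $C$, Markov's inequality shows that the limit is exceeded with probability at most $1/8$. ■

### 2.4 Efficient Construction of the Auction Schedule

The minimum of $\Phi$ is at least $\max_jc_j/\Gamma$, and it is attained in the box $0\le x_i\le\Phi(0)/d_i$. The ellipsoid method therefore finds the opening batch in polynomial time. An auction has $O(Q^2)$ rounds. Prices only fall within a round, so each source needs to be considered once per round, and its total increment can be found by binary search. The entries of a batch are written in binary.

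**Theorem 2.6** *Suppose that sources may be queried repeatedly, outcomes are independent, and all $p_{ij}\le p\le1/2$. Then the auction schedule has expected overall cost $O(\rho(n,p))\cdot\mathrm{OPT}$, and it takes expected polynomial computing time.*

**Proof.** A phase spends at most $C\rho B$ dollars and takes time at most $(T+3)B$. Its overall cost is thus $O(\rho B)$.

Since $\min_i d_i\le \mathrm{OPT}$, the first phase with $B\ge3\,\mathrm{OPT}$ has $B\le6\,\mathrm{OPT}$. It is preceded by polynomially many phases, whose total cost is $O(\rho\,\mathrm{OPT})$. By Lemma 2.5, the $k$th phase after it is reached with probability at most $4^{-k}$, and that phase costs $O(2^k\rho\,\mathrm{OPT})$. Summing over $k$ completes the proof. ■

## 3. The Complexity of Approximating Optimal Schedules

We give one reduction for each term of $\rho$. All delays in this section are zero, so we may assume that queries are made one at a time. Both reductions start from a 3SAT formula of sufficiently large size $N$.

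### 3.1 Label Cover

A Label Cover instance consists of a bipartite multigraph $(V,W,E)$, alphabets $\Sigma_V$ and $\Sigma_W$, and a map $\pi_e:\Sigma_V\to\Sigma_W$ for each edge. Labels $a$ at $v$ and $b$ at $w$ *satisfy* $e=(v,w)$ if $\pi_e(a)=b$. The *value* is the largest fraction of edges that one labeling satisfies. We write $v(e)$ for the endpoint of $e$ in $V$.

**Theorem 3.1 (Moshkovitz and Raz [13])** *For $1/\epsilon\le\mathrm{poly}(\log\log N)$, a formula can be transformed in polynomial time into a Label Cover instance with $|E|\le N^{1+o(1)}$, $|\Sigma_V|\le2^{\mathrm{poly}(1/\epsilon)}$ and $|\Sigma_W|\le\mathrm{poly}(1/\epsilon)$. The value is 1 if the formula is satisfiable, and at most $\epsilon$ otherwise.*

We also need a standard kind of degree reduction (compare [4, 13]).

**Lemma 3.2** *In Theorem 3.1 we may assume that all degrees in $V$ equal $\Delta$ and all degrees in $W$ equal $\Delta^2$, where $\Delta\le2^{\mathrm{poly}(1/\epsilon)}$.*

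**Proof.** Start with soundness $\epsilon/3$, and let $q$ be the larger alphabet size. Powers of explicit constant-degree expanders give, on any number of vertices, $\Delta$-regular multigraphs whose nontrivial normalized eigenvalues have absolute value at most $\zeta=\epsilon/(3\sqrt q)$. Here $\Delta=\mathrm{poly}(q/\epsilon)$.

To *split* a vertex, put such a multigraph on its set of edges. Replace the vertex by one copy per edge $e$, and give that copy the $\Delta$ edges adjacent to $e$. Splitting all vertices on one side makes their degrees $\Delta$, multiplies the degrees on the other side by $\Delta$, and preserves value 1.

Fix a labeling of the other side. For each label, the fraction of edges it satisfies at a random copy differs from the fraction at the original vertex by at most $\zeta$ in root mean square. The best label therefore gains at most $\zeta\sqrt q=\epsilon/3$ on average. Now split $W$ and then $V$. ■

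### 3.2 The Cost of Indivisible Queries

Let $H=\lfloor\gamma\log\log N\rfloor$ for a small constant $\gamma>0$, and suppose that $pH\ge3$. Take $\epsilon=H^{-3}$ and $M=H^2$. Let $\mathcal U\subseteq\{0,1\}^{\Sigma_W}$ be a family that realizes every pattern on every set of at most $H$ coordinates. Such a family of size $2^{O(H)}\log|\Sigma_W|=2^{O(H)}$ can be constructed in polynomial time [14].

For each $e\in E$ and $u\in\mathcal U$, create a *block* $(e,u)$ of $M$ questions. Each source below answers the questions it *touches* with probability $p$, and no others.

- The *label source* $(v,a)$ costs $\deg v$. It touches the blocks $(e,u)$ with $e$ incident to $v$ and $u(\pi_e(a))=1$.
- The *label source* $(w,b)$ costs $\deg w$. It touches the blocks $(e,u)$ with $e$ incident to $w$ and $u(b)=0$.
- For each edge $e$ and each choice of one question from every block of $e$, an *aimed source* of cost $p/H$ touches the chosen questions.

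For small $\gamma$, there are $M^{|\mathcal U|}\le N$ aimed sources per edge.

**Lemma 3.3** *If the formula is satisfiable, then $\mathrm{OPT}=O(|E|\ln(pH)/p)$.*

**Proof.** Query each label source of a satisfying labeling $\lceil\ln(pH)/p\rceil$ times. This costs $O(|E|\ln(pH)/p)$. Every block is touched by one of these sources, so each question survives independently with probability at most $1/(pH)$.

Then, for each edge, repeatedly aim at one unanswered question in every unfinished block. The number $G_u$ of queries needed by block $u$ is a sum of one geometric variable per survivor. A geometric variable $G$ with success probability $p\le1/2$ has $\mathbf E\exp(pG/2)\le3$. Hence

$$\mathbf E\exp(pG_u/2)\le\left(1+\frac2{pH}\right)^M\le\exp(2H/p). \tag{4}$$

By Jensen's inequality, $\mathbf E\max_uG_u\le(2/p)(\ln|\mathcal U|+2H/p)$. At $p/H$ dollars per query, the expected cost is $O(1/p)$ per edge. ■

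**Lemma 3.4** *If the formula is unsatisfiable, then every schedule has probability at most $1/2$ of answering all questions within $H|E|/100$ dollars.*

**Proof.** For each block, draw in advance the outcomes of the first $\lfloor M/(4p)\rfloor$ aimed queries of its edge. Call the edge *lucky* if one of its blocks has $M$ successes among these. This has probability at most

$$|\mathcal U|\binom{\lfloor M/(4p)\rfloor}{M}p^M\le|\mathcal U|(3/4)^M=o(1).$$

So with probability at least $1/2$, at most a tenth of the edges are lucky. Assume this, and consider a run costing at most $H|E|/100$.

At most 4% of the edges receive more than $M/(4p)$ aimed queries. At most 1% have more than $H$ label queries at their two endpoints together. Among the edges with at most $H$ label queries, at most $\epsilon H^2|E|=o(|E|)$ are satisfied by a pair of queried labels. Indeed, choosing a random queried label at each vertex satisfies each such edge with probability at least $H^{-2}$.

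Some edge $e=(v,w)$ is therefore not lucky and falls in none of these three classes. Choose $u\in\mathcal U$ that is 0 on the projections of the labels queried at $v$, and 1 on the labels queried at $w$. No label query touches block $(e,u)$, and the aimed queries do not finish it. ■

### 3.3 The Cost of Ordering Queries

The second reduction uses blocks that must pass through $K$ stages in order. Later stages have higher success probabilities but reach fewer questions, so they help only after earlier stages have thinned out the block. A satisfying labeling gives one short sequence of queries that presents every block with its stages in order. We show that without such a labeling, a sequence $\Omega(K)$ times longer is needed.

Set

$$K=\lfloor\tfrac12\log\log\log N\rfloor,\qquad \epsilon=K^{-11},\qquad \eta=1/\lceil2^K/p\rceil,\qquad M_s=2^{2^{K+1}-2^s}\quad(0\le s\le K).$$

Thus $M_{s+1}=2^{-2^s}M_s$, $M_K=2^{2^K}$ and $M_0\le M_K^2$.

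Create a block of $M_0$ questions for every tuple $(w,e_0,\dots,e_{K-1},o)$. Here $w\in W$, each $e_s$ is an edge at $w$, and $o:\Sigma_W\to\{0,\dots,K-1\}$ is an *offset function*.

A *letter* is a triple $(v,a,\tau)$ with $v\in V$, $a\in\Sigma_V$ and $\tau\in\{0,\dots,2K-2\}$. It *serves* the above block *at stage $s$* if

$$v=v(e_s)\quad\text{and}\quad\tau=o(\pi_{e_s}(a))+s .$$

A source consists of a letter together with, for each block and stage $s$ that the letter serves, a *target set* of at most $M_s$ questions of that block. A query costs one dollar. It makes an independent attempt on each question in each target set, and an attempt at stage $s$ succeeds with probability $\eta2^s$. Hence all $p_{ij}\le\eta2^K\le p$.

There are $2^{\mathrm{poly}(K)}$ blocks per vertex $w$, and a letter serves $2^{\mathrm{poly}(K)}$ pairs of a block and a stage. Since $M_0\,2^{\mathrm{poly}(K)}\le\log N$, each letter gives rise to at most $N$ sources.

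#### 3.3.1 Existence of a Low Cost Schedule

**Lemma 3.5** *If the formula is satisfiable, then $\mathrm{OPT}\le24K|V|/\eta$.*

**Proof.** Let the labels $a_v,b_w$ satisfy all edges. In step $\tau=0,\dots,2K-2$, make $12/\eta$ queries with letter $(v,a_v,\tau)$ for every $v$. When a block is served at stage $s$, target all questions in it that are unanswered at the start of the step, provided there are at most $M_s$. Otherwise target none.

A block at $w$ is served at stage $s$ exactly in step $o(b_w)+s$, so its stages occur in order. Suppose it enters stage $s$ with at most $M_s$ unanswered questions. Each survives independently with probability at most $\exp(-12\cdot2^s)$, so the mean number of survivors is at most $M_{s+1}/2$. By the Chernoff bound, more than $M_{s+1}$ survive with probability at most $\exp(-M_K/6)$. The expected number left after stage $K-1$ is therefore at most

$$M_0\left(K\exp(-M_K/6)+\exp(-6\cdot2^K)\right)\le1/M_K .$$

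There are at most $|V|M_K$ blocks. Each leftover question can be answered separately at expected cost $1/\eta$. The total cost is at most $(12(2K-1)+1)|V|/\eta$. ■

#### 3.3.2 Existence of a Poorly Served Block

Let $\beta=10^{-6}$. The *mass* of a collection of queries is $\eta$ times their number.

**Lemma 3.6** *Suppose the formula is unsatisfiable, and fix any sequence of at most $\beta K^2|V|/\eta$ queries. For at least half of the vertices $w$, there are a block at $w$ and a division of the sequence into consecutive epochs $0,\dots,K-1$ such that*

$$\sum_s2^{-|s-k|}S_{k,s}<1/32\quad\text{for every }k. \tag{5}$$

*Here $S_{k,s}$ is the mass of the queries in epoch $k$ that serve the block at stage $s$.*

**Proof.** *Choosing $w$.* Let $\mu(e)$ be the mass of the queries whose letter has vertex $v(e)$. Let $\mu(e,b)$ be the part of this mass whose label $a$ has $\pi_e(a)=b$. If $\mu(e)\le K^2$, define the list

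$$L(e)=\{b:\mu(e,b)\ge K^{-2}\},$$

and otherwise let $L(e)=\emptyset$. Then $|L(e)|\le K^4$. Let $\chi_w$ be the probability that two independent uniform edges at $w$ have intersecting lists.

Consider the following random labeling. A vertex $v$ whose queries have mass at most $K^2$ takes each label $a$ with probability at least $K^{-2}$ times the mass of its queries with that label. A vertex $w$ picks a uniform incident edge and takes a uniform label from that edge's list, if the list is nonempty. All remaining choices are arbitrary. The expected fraction of satisfied edges is at least $K^{-8}\mathbf E_w\chi_w$. Hence $\mathbf E_w\chi_w\le K^8\epsilon=K^{-3}$.

The average of $\mu(e)$ over all edges is at most $\beta K^2$. By Markov's inequality, at least four fifths of the vertices $w$ satisfy both

$$\chi_w\le10K^{-3}\qquad\text{and}\qquad\mathbf E_{e\ni w}\,\mu(e)\le10\beta K^2 .$$

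Fix such a $w$. One query contributes at most $\eta$ to the latter average. We can therefore cut the sequence into $K$ epochs, possibly empty, each contributing at most $10\beta K+\eta\le11\beta K$.

*Choosing the edges.* Let $\mu_k(e,b,\tau)$ be the part of $\mu(e,b)$ that lies in epoch $k$ and has third coordinate $\tau$. For a uniformly random offset function $o$, put

$$X(e,s)=\sum_b\ \sum_k2^{-|s-k|/2}\mu_k(e,b,o(b)+s).$$

The terms indexed by $b$ are independent, and each is at most $\mu(e,b)$. Since $\sum_{z\in\mathbb Z}2^{-|z|/2}<6$, the average of $\mathbf E_oX(e,s)$ over the edges at $w$ is at most $66\beta$.

Call $e$ *good for $s$* if $\mathbf E_oX(e,s)\le264\beta$ and $\mu(e)\le K^2$. For each $s$, at least half of the edges at $w$ are good. Choose each $e_s$ independently and uniformly among the edges good for $s$. The expected number of pairs of stages whose lists intersect is at most $\binom K2\cdot4\chi_w<1$. So we can fix good edges $e_0,\dots,e_{K-1}$ with pairwise disjoint lists.

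*Choosing the offsets.* Write $X(e_s,s)=X'_s+X''_s$, where $X'_s$ consists of the terms with $b\in L(e_s)$. The $X'_s$ are independent, because the lists are disjoint. By Markov's inequality, all of them are at most $528\beta$ with probability at least $2^{-K}$.

Each $X''_s$ is a sum of independent terms in $[0,K^{-2}]$, and its mean is at most $264\beta$. By the Chernoff bound, some $X''_s$ exceeds $528\beta$ with probability at most $K\exp(-88\beta K^2)<2^{-K}$. Hence there is an $o$ with $X(e_s,s)\le1056\beta$ for all $s$.

For the block $(w,e_0,\dots,e_{K-1},o)$ we have $2^{-|s-k|/2}S_{k,s}\le X(e_s,s)$. The sum in (5) is thus at most $6\cdot1056\beta<1/32$. ■

#### 3.3.3 A Poorly Served Block Is Not Finished

The block found in Lemma 3.6 depends on the run of the schedule. We therefore bound the effect of chance in a way that does not depend on the schedule.

**Lemma 3.7** *If the formula is unsatisfiable, then every schedule has probability at most $1/2$ of answering all questions within $\beta K^2|V|/\eta$ dollars.*

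**Proof.** For the analysis, stretch each query over a unit interval of continuous time. During this interval, an attempt of probability $q$ succeeds at rate $-\ln(1-q)\le2q$.

Generate this process as follows. For each block, draw in advance independent exponential variables $\xi_1,\dots,\xi_{M_0}$ of mean 1. While the block has $z$ unanswered questions, integrate the total success rate on them. When the integral reaches $\xi_z$, answer one of them, chosen in proportion to the current rates. By memorylessness, this gives the correct distribution.

For $0\le k<K$, put

$$\Xi_k=\sum_{M_{k+1}<z\le M_k}\xi_z/z .$$

Call the block *lucky* if $\Xi_k<2^k/4$ for some $k$. The mean of $\Xi_k$ is at least $2^k\ln2-1/M_K\ge2^k/2$, and its variance is at most $1/M_K$. By Chebyshev's inequality, a given $w$ has a lucky block with probability at most $16K\,2^{\mathrm{poly}(K)}/M_K=o(1)$. So with probability at least $1/2$, fewer than half of the vertices $w$ have a lucky block.

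Assume this, and consider a run within the stated cost. Lemma 3.6 supplies a block that satisfies (5) and is not lucky. We claim that it has more than $M_{k+1}$ unanswered questions at the end of epoch $k$, for every $k$. The case $k=K-1$ proves the lemma.

Suppose the claim first fails at $k$. Then the whole period during which $M_{k+1}<z\le M_k$ lies within epoch $k$. During that period, a query serving the block at stage $s$ contributes rate at most $2\eta2^s\min\{z,M_s\}$. Dividing by $z$ and integrating gives

$$\Xi_k\le2\sum_s2^s\min\{1,M_s/M_{k+1}\}\,S_{k,s}.$$

Now

$$2^{s-k}\min\{1,M_s/M_{k+1}\}\le4\cdot2^{-|s-k|}.$$

This is immediate for $s\le k+1$. For larger $s$ it follows from $2^s-2^{k+1}\ge2(s-k-1)$. With (5) we obtain $\Xi_k<8\cdot2^k/32=2^k/4$. The block is then lucky, a contradiction. ■

### 3.4 The Approximation Threshold

**Theorem 3.8** *There is a constant $c>0$ with the following property. Let $p(n)\in(0,1/2]$ be rational and computable in time polynomial in $n$. Consider instances with $n$ sources, repeated queries, zero delays, and all $p_{ij}\le p(n)$. It is NP-hard to approximate OPT within $c\,\rho(n,p(n))$ for all large $n$. Unless NP ⊆ BPP, no randomized scheduling algorithm with expected polynomial computing time achieves this ratio for all large $n$.*

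**Proof.** Both constructions have at most $N^4$ sources, whatever the value of $p$. Set $n=N^4$ and $p=p(n)$, and pad with duplicate sources. Then $H=\Theta(\lambda)$ and $K=\Theta(\log\lambda)$.

Use the first construction if $pH\ge3$ and $pH/\lceil\log(pH)\rceil\ge K$, and the second otherwise. By Lemmas 3.3, 3.4, 3.5 and 3.7, we obtain an instance and a number $A$ with two properties:

- If the formula is satisfiable, then $\mathrm{OPT}=O(A/\rho)$.
- Otherwise, every schedule costs more than $A$ with probability at least $1/2$, and so $\mathrm{OPT}\ge A/2$.

This proves the first claim. For small $c$, a schedule of ratio $c\rho$ costs at most $A$ with probability at least $3/4$ in the satisfiable case. Simulating it repeatedly therefore decides satisfiability with bounded error. ■

**Corollary 3.9** *In the single-use model, it is NP-hard to approximate OPT within $c\log\log n/\log\log\log n$, for some constant $c>0$. This holds even with zero delays and all $p_{ij}\in\{0,1/3\}$. Unless NP ⊆ BPP, no randomized polynomial-time scheduling algorithm achieves this ratio.*

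**Proof.** Take the construction of Section 3.2 with $p=1/3$, and make $N$ copies of every source. Lemma 3.4 still applies, and exhausting the sources costs more than $H|E|/100$.

In the satisfiable case, follow the schedule of Lemma 3.3. It runs out of copies only if some $G_u$ exceeds $N$. By (4), this has probability at most $|E||\mathcal U|\exp(6H-N/6)$. In that event, query all remaining sources, at polynomial cost. The expected cost remains $O(|E|\log H)$, so the gap is $\Omega(H/\log H)$. The proof concludes as in Theorem 3.8. ■

## References

[1] A. Agarwal, S. Assadi and S. Khanna. Stochastic submodular cover with limited adaptivity. *Proc. 30th SODA*, 2019.

[2] J. Chuzhoy, S. Guha, E. Halperin, S. Khanna, G. Kortsarz, R. Krauthgamer and J. Naor. Asymmetric $k$-center is $\log^*n$-hard to approximate. *Journal of the ACM* 52, 538–551, 2005.

[3] C. Crutchfield, Z. Dzunic, J. Fineman, D. Karger and J. Scott. Improved approximations for multiprocessor scheduling under uncertainty. *Proc. 20th SPAA*, 2008. arXiv:0802.2418.

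[4] I. Dinur and P. Harsha. Composition of low-error 2-query PCPs using decodable PCPs. *SIAM Journal on Computing* 42, 2452–2486, 2013.

[5] O. Etzioni, S. Hanks, T. Jiang, R. M. Karp, O. Madani and O. Waarts. Efficient information gathering on the Internet. *Proc. 37th FOCS*, 1996.

[6] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45, 634–652, 1998.

[7] M. Goemans and J. Vondrák. Stochastic covering and adaptivity. *Proc. LATIN*, 532–543, 2006.

[8] F. Grandoni, A. Gupta, S. Leonardi, P. Miettinen, P. Sankowski and M. Singh. Set covering with our eyes closed. *SIAM Journal on Computing* 42, 2013.

[9] L. Hellerstein, D. Kletenik and S. Parthasarathy. A tight bound for stochastic submodular cover. *Journal of Artificial Intelligence Research* 71, 347–370, 2021.

[10] T. Jiang and M. Li. On the approximation of shortest common supersequences and longest common subsequences. *SIAM Journal on Computing* 24, 1995.

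[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM* 41, 960–981, 1994.

[13] D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM* 57(5), Article 29, 2010.

[14] M. Naor, L. Schulman and A. Srinivasan. Splitters and near-optimal derandomization. *Proc. 36th FOCS*, 1995.

[15] S. Plotkin, D. Shmoys and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research* 20, 257–301, 1995.
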